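# Sharp Truncation Limits for Moment Propagation in a Class of Stochastic Logistic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated Carleman linearization returns the exact $j$th moment of a stochastic polynomial system of degree $d$ at time $t$ once the truncation limit $N$ reaches $jd^t$. We determine how far this requirement can be relaxed for fully coupled systems of logistic type, without additive noise, whose random data have a largest possible value. We find the doubly exponential rate of the truncation error, uniformly in $N$. When an associated deterministic trajectory is unbounded, the error changes from divergent to negligible at $N\sim\theta_*jd^t$, for an explicit constant $\theta_*\in(0,1]$. For the contracting logistic map on which the method was introduced, $0.83\le\theta_*\le0.834$. We then consider all methods that use the initial moments up to degree $N$. For fully coupled logistic networks with growth rates bounded away from $4$ and Lyapunov exponent $\gamma>0$ at the origin, degree $N=e^{\gamma t/2+o(t)}$ is necessary and sufficient for a small fixed error over all initial distributions. A damped linear system attains this rate.

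## 1. Introduction

Probabilistic safety checks for nonlinear systems often rest on predicted moments of the state. Pruekprasert et al. (2020) obtain such predictions for discrete-time polynomial systems with random coefficients by Carleman linearization. The moments obey an infinite linear recursion, and deleting those of degree above a *truncation limit* $N$ leaves a finite one. For a system of degree $d$, they prove that the $j$th moment at time $t$ is exact when $N\ge jd^t$. For smaller $N$, they give upper bounds on the error and turn them into safety regions.

The limit $jd^t$ is out of reach after a few steps, which raises two questions. How small can $N$ be if we ask only for an approximation? Could another method do better with the same initial moments? We answer both for classes of systems built around the stochastic logistic map, the first example of that paper.

For the first question, we consider systems of *logistic type* in any dimension and degree. We assume that they have no additive noise, are fully coupled, and have random data with a largest possible value (Assumptions 1 and 2). With $D=jd^t$, we prove that the truncation error is
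$$\exp\big(D\,\Phi(N/D)+o(D)\big)$$
uniformly for $j\le N<D$, where $\Phi$ is computed from a deterministic "mirrored" system. Suppose that the mirrored trajectory is unbounded. Then there is an explicit $\theta_*\in(0,1]$ such that, for each $\delta>0$, the error is negligible for $N\ge(\theta_*+\delta)D$. It is exponentially large in $N$ at every limit between a multiple of $t$ and $(\theta_*-\delta)D$. These statements concern the true error, so no refinement of the error analysis can remove the obstruction.

For the second question, we consider fully coupled networks of logistic maps with positive growth rates bounded away from $4$. Let $L_t$ be the random gain, over $t$ steps, of the linearization at the origin, and suppose that it grows exponentially. If $N\ll\sqrt{L_t}$, two initial distributions with the same moments up to degree $N$ can lead to opposite safety verdicts. If $N\gg\sqrt{L_t}$, a damped version of the truncated system is accurate for every initial distribution.

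Two examples show the size of these effects. In the logistic example of Pruekprasert et al. (2020), the limit $N=256$ gives the exact mean at $t=8$ and an error above $10^{16}$ at $t=9$. With growth rates uniform on $[1,3]$ instead, every limit below $2^t$ fails for large $t$, whereas the best method needs degree about $1.38^t$.

Carleman representations of recursions were studied by Berkolaiko et al. (1998). Upper bounds on the truncation error appear in Forets and Pouly (2017) and Boreale and Collodi (2026) for differential equations, and in Pruekprasert et al. (2022) for stochastic maps. Wu and Li (2026) prove geometric convergence, uniformly in time, for deterministic maps with a stable scalar majorant. Our threshold concerns the regime in which the majorant is unbounded. Zhu et al. (2026) analyze and correct the divergence of the Carleman series of the logistic differential equation. Endo (2026) proves exponential lower bounds for linearizations of the deterministic Allen–Cahn equation. One of the criteria there compares nearby initial states, as we do in Section 4. To our knowledge, neither the error exponent nor the matching bounds at $\sqrt{L_t}$ were known.

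Several of our tools are classical. The alternation of errors is a property of Bonferroni type, as in the enveloping series of Pólya and Szegő (1972). The form of $\Phi$ follows the saddle-point analysis of Flajolet and Odlyzko (1984) for deterministic scalar iterates with nonnegative coefficients; see Biggins (2008) for multivariate growth. Here we must also handle noise and rule out cancellation in an alternating sum. Moment matching by duality is standard in statistics (Lepski et al., 1999), and our damping is that of the kernel polynomial method (Weiße et al., 2006). The role of the Lyapunov exponent in the survival of random logistic maps is due to Athreya and Dai (2000).

Section 2 introduces the systems and their mirrors. Section 3 treats the truncated system, and Section 4 treats arbitrary methods. Section 5 works out the examples, and Section 6 lists open questions.

**Notations.** We write $x^{[j]}$ for the $j$th Kronecker power, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the $\ell^1$ norm. The coefficient of $\lambda^k$ in a polynomial $p$ is $[\lambda^k]p$, and $p\preceq q$ means that $q-p$ has nonnegative coefficients. Inequalities between vectors or matrices hold entrywise. Constants may depend on the system and on $j$, but not on $t$ or $N$. All errors refer to exact arithmetic.

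## 2. Carleman Linearization for Systems of Logistic Type

In this section, we recall the truncated system, define the class that we study, and introduce the function that governs the error.

### 2.1 The Truncated System

Consider the system on $\mathbb R^n$ given by
$$x(t+1)=f_t(x(t)),\qquad f_t(x)=\sum_{i=0}^dF_i(t)x^{[i]},\qquad x(0)=x_0, \tag{1}$$
where $d\ge2$. The maps $f_t$ are independent, identically distributed, and independent of $x_0$. All random data are bounded.

For a polynomial $g$, let $Kg(x)=\mathbb E[g(f_0(x))]$, and let $\Pi_Ng$ be the part of $g$ of total degree at most $N$. The truncated matrix of Pruekprasert et al. (2020) represents $\Pi_NK$ on the entries of $1,x,\dots,x^{[N]}$. Their approximation of the $j$th moment, $1\le j\le N$, therefore has error
$$e_j(t,N)=\mathbb E[x^{[j]}(t)]-\mathbb E\big[\big((\Pi_NK)^tx^{[j]}\big)(x_0)\big].$$
Throughout, $D=jd^t$. The error vanishes for $N\ge D$, because nothing is then discarded.

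### 2.2 Systems of Logistic Type

**Assumption 1.** There is a set $X\subseteq[0,\infty)^n$ such that, almost surely, $x_0\in X$, $f_t(X)\subseteq X$, and
$$f_t(x)=A_t(-x)\,x.$$
Each entry of the i.i.d. matrices $A_t(u)$, which are independent of $x_0$, is a finite sum of terms
$$a\,(1+\ell_1(u))\cdots(1+\ell_q(u)),\qquad a\ge0,\quad 0\le q\le d-1.$$
Here each $\ell_i$ is a linear form with nonnegative coefficients and $\ell_i\le1$ on $X$.

**Assumption 2.** There are a deterministic polynomial matrix $\bar A(u)$ of degree $d-1$ and a vector $\bar x\ne0$ with the following properties.

1. *Largest value.* Almost surely, $A_t\preceq\bar A$ and $x_0\le\bar x$. For every $\eta<1$, the events $A_t\succeq\eta\bar A$ and $x_0\ge\eta\bar x$ have positive probability.
2. *Full coupling.* In each column sum of $\bar A(u)$, every monomial of degree at most $d-1$ has a positive coefficient.

The stochastic logistic map
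$$x(t+1)=r(t)x(t)(1-x(t)),\qquad r(t)\in[0,4],\quad x_0\in[0,1], \tag{2}$$
satisfies both assumptions unless $r(t)$ or $x_0$ is almost surely zero. So do the maps $rx(1-x)^{d-1}$. A multidimensional example on $[0,1]^n$ is the epidemic model
$$f(x)_i=(1-\delta_i)x_i+(1-x_i)\sum_k\beta_{ik}x_k,$$
with $\delta_i\in[0,1]$, $\beta_{ik}>0$ and $\sum_k\beta_{ik}\le1$. It satisfies the assumptions when the parameters and the initial coordinates are independent and $x_0$ is not almost surely zero.

### 2.3 The Mirrored System

Let $\lambda$ be an indeterminate, and define
$$u_0=\lambda x_0,\qquad u_{t+1}=A_t(u_t)u_t,\qquad z_t=1+\mathbf 1^\top u_t.$$
These polynomials in $\lambda$ have nonnegative coefficients, and
$$f_{t-1}\circ\dots\circ f_0(\lambda x_0)=-u_t(-\lambda). \tag{3}$$
Let $\bar u_t$ and $\bar z_t$ be the deterministic polynomials obtained in the same way from $\bar A$ and $\bar x$. Then $z_t\preceq\bar z_t$.

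There is a constant $\kappa\in(0,1)$ such that, whenever $\frac12\bar A\preceq A_t\preceq\bar A$,
$$\mathbf 1^\top A_t(u_t)\succeq\kappa z_t^{d-1}\mathbf 1^\top,\qquad \kappa z_t^d\preceq z_{t+1}\preceq\kappa^{-1}z_t^d. \tag{4}$$
Indeed, put $y=\mathbf 1^\top u_t$. By full coupling, each column sum of $A_t(u_t)$ lies between two fixed positive multiples of $(1+y)^{d-1}$. The second claim follows because $1+y(1+y)^{d-1}$ and $(1+y)^d$ both have positive coefficients at exactly $y^0,\dots,y^d$.

Set $M=\log(1/\kappa)$. By (4), $\bar z_t$ has degree $d^t$ and all its coefficients are positive. Moreover, $|\log\bar z_{t+1}(\lambda)-d\log\bar z_t(\lambda)|\le M$ for $\lambda>0$. Summing a geometric series shows that
$$G(\lambda)=\lim_{t\to\infty}d^{-t}\log\bar z_t(\lambda)$$
exists and satisfies
$$|d^tG(\lambda)-\log\bar z_t(\lambda)|\le M\qquad(t\ge0,\ \lambda>0). \tag{5}$$
Thus $G$ is continuous, nonnegative, nondecreasing, and convex in $\log\lambda$. Also, $G(1)>0$ if and only if the mirrored trajectory $\bar u_t(1)$ is unbounded.

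We define
$$\Phi(\theta)=\inf_{\lambda>0}\{G(\lambda)-\theta\log\lambda\},\qquad \theta_*=\inf_{\lambda>1}\frac{G(\lambda)}{\log\lambda}.$$
At $t=0$, (5) gives $|G(\lambda)-\log(1+\lambda\|\bar x\|)|\le M$. Hence $\theta_*\le1$, and $\Phi$ is finite on $[0,1]$. As an infimum of affine functions, $\Phi$ is concave and upper semicontinuous. It is therefore continuous on $[0,1]$.

## 3. Limits of Moment Approximation through Truncation

The truncation error is an alternating sum of very large terms, so a large omitted term does not by itself give a lower bound. We first express the error as a single coefficient of a polynomial with nonnegative coefficients.

### 3.1 An Error Formula without Cancellation

For a polynomial $p$, let
$$\Delta p=\frac{p(\lambda)-p(-1)}{1+\lambda}.$$
This operator obeys the product rule
$$\Delta(pq)=q\,\Delta p+p(-1)\,\Delta q. \tag{6}$$
Fix $j\ge1$ and put
$$v_t=u_t/\lambda,\qquad p_t=\mathbf 1^\top v_t,\qquad Q_t=\Delta(p_t^j).$$
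By (3), $v_t(-1)=x(t)$.

**Proposition 1.** Under Assumption 1, we have $0\preceq Q_t\preceq p_t^j$, and the following hold.

(a) For $N\ge j$, all entries of $(-1)^{N-j+1}e_j(t,N)$ are nonnegative, and
$$\|e_j(t,N)\|=\mathbb E\big[[\lambda^{N-j}]Q_t\big].$$

(b) If a polynomial $a\succeq0$ satisfies $\mathbf 1^\top A_t(u_t)\succeq a\mathbf 1^\top$, then $Q_{t+1}\succeq a^jQ_t$.

(c) $Q_1\succeq([\lambda^{d-1}]p_1)^j(1+\lambda)^{jd-j-1}$.

**Proof.** Let $\mathcal C$ be the set of polynomials $p$ with $p(-1)\ge0$ and $\Delta p\succeq0$. The identity $p=p(-1)+(1+\lambda)\Delta p$ gives $0\preceq\Delta p\preceq p$ on $\mathcal C$. The set $\mathcal C$ contains the nonnegative constants and is closed under sums. By (6), it is closed under products. If $p\in\mathcal C$ and $p(-1)\le1$, then $1+\lambda p\in\mathcal C$, because
$$\Delta(1+\lambda p)=\lambda\Delta p+p(-1).$$

The entries of $v_0=x_0$ lie in $\mathcal C$. Suppose that those of $v_t$ do. Each form $\ell$ occurring in $A_t$ satisfies $\ell(v_t)(-1)=\ell(x(t))\le1$, so $1+\ell(u_t)\in\mathcal C$. Hence the entries of $A_t(u_t)$ and of $v_{t+1}=A_t(u_t)v_t$ lie in $\mathcal C$. By induction, $p_t^j\in\mathcal C$ for all $t$, which gives $0\preceq Q_t\preceq p_t^j$.

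(a) Since $f_t(0)=0$, the operator $K$ sends a monomial to a combination of monomials of at least the same degree. Thus $\Pi_NK\Pi_N=\Pi_NK$, and $(\Pi_NK)^tg=\Pi_NK^tg$ for every entry $g$ of $x^{[j]}$.

Write $g(v_t)=\sum_kc_k\lambda^k$. By (3), the part of $g(x(t))$ that is homogeneous of degree $j+k$ in $x_0$ is $(-1)^kc_k$. The error in this entry is therefore
$$\mathbb E\Big[\sum_{k>N-j}(-1)^kc_k\Big]=(-1)^{N-j+1}\,\mathbb E\big[[\lambda^{N-j}]\Delta g(v_t)\big],$$
where we used $\Delta\lambda^k=\sum_{i<k}(-1)^{k-1-i}\lambda^i$. The sign follows from $g(v_t)\in\mathcal C$. Summing over the $n^j$ entries gives the norm.

(b) Let $\alpha_1,\dots,\alpha_n\in\mathcal C$ be the column sums of $A_t(u_t)$, so that $p_{t+1}=\sum_k\alpha_kv_{t,k}$. Expanding the $j$th power and applying (6) gives
$$Q_{t+1}\succeq\sum_{k_1,\dots,k_j}\alpha_{k_1}\cdots\alpha_{k_j}\,\Delta(v_{t,k_1}\cdots v_{t,k_j})\succeq a^jQ_t.$$

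(c) The polynomial $p_1$ is a nonnegative combination of products of at most $d-1$ factors $1+c\lambda$ with $c\in[0,1]$. Since $1+c\lambda=(1-c)+c(1+\lambda)$, the polynomial $p_1^j$ is a nonnegative combination of the powers $(1+\lambda)^i$ with $i\le jd-j$. The top power has weight $([\lambda^{d-1}]p_1)^j$. Applying $\Delta$ proves the claim. ∎

By (a), the outputs at the limits $N$ and $N+1$ enclose the true moment entry by entry. Two runs of the method thus certify its error, without using initial moments of degree above $N+1$.

### 3.2 The Error Exponent

We need a standard estimate from the method of types. We include the proof because we use it up to both endpoints.

**Lemma 2.** Let $z=\sum_{l=0}^hb_l\lambda^l$, with $h\ge1$ and all $b_l>0$. There is a constant $C$ such that, for all integers $m\ge2$ and $0\le i\le mh$,
$$\log[\lambda^i]z^m\ge\inf_{\lambda>0}\{m\log z(\lambda)-i\log\lambda\}-C\log m.$$

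**Proof.** For $i=0$ or $i=mh$, let $\lambda$ tend to $0$ or $\infty$. Otherwise, choose $\lambda$ so that the distribution $\pi_l=b_l\lambda^l/z(\lambda)$ has mean $i/m$.

Round each $m\pi_l$ down. The total decreases by an integer $\nu\le h$, and the sum weighted by $l$ decreases by an integer in $[0,\nu h]$. Adding back $\nu$ units at suitable indices gives integers $n_l\ge0$ with
$$\sum_ln_l=m,\qquad \sum_l l\,n_l=i,\qquad |n_l-m\pi_l|\le h.$$
The coefficient is at least $m!\prod_lb_l^{n_l}/n_l!$. A bounded change of $a$ within $[0,m]$ changes $a\log a$ by $O(\log m)$. By Stirling's formula, the logarithm of this lower bound is therefore, uniformly in $i$,
$$m\sum_l\pi_l\log\frac{b_l}{\pi_l}+O(\log m)=m\log z(\lambda)-i\log\lambda+O(\log m).\qquad∎$$

**Theorem 3.** Under Assumptions 1 and 2, fix $j\ge1$ and let $D=jd^t$. For $j\le N<D$,
$$\|e_j(t,N)\|\le\exp\big(D\,\Phi(N/D)+jM\big). \tag{7}$$
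The exponent is exact, uniformly in $N$:
$$\lim_{t\to\infty}\ \max_{j\le N<D}\left|\frac{\log\|e_j(t,N)\|}{D}-\Phi\Big(\frac ND\Big)\right|=0.$$

**Proof.** By Proposition 1 and (5), for every $\lambda>0$,
$$\|e_j(t,N)\|\le[\lambda^N]\bar z_t^{\,j}\le\lambda^{-N}\bar z_t(\lambda)^j\le\lambda^{-N}e^{DG(\lambda)+jM}.$$
Taking the infimum gives (7).

For the lower bound, fix $k\ge1$ and let $t\ge k+2$. Choose $\eta\in[\frac12,1)$ with $\eta^{1+d+\dots+d^k}\ge\frac12$. Let $\mathcal E$ be the event that $x_0\ge\eta\bar x$ and $A_s\succeq\eta\bar A$ for all $s<t$. By independence, $\mathbb P(\mathcal E)\ge e^{-C_kt}$. We now bound $Q_t$ on $\mathcal E$, where (4) holds at every step.

*The first $k$ steps.* Induction gives $u_s\succeq\eta^{1+d+\dots+d^s}\bar u_s$, so $z_s\succeq\frac12\bar z_s$ for $s\le k$. In particular, $z_s$ dominates a deterministic positive multiple of $(1+\lambda)^{d^s}$. By (4),
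$$[\lambda^{d-1}]p_1\ge\kappa\|x_0\|^d\ge\kappa(\|\bar x\|/2)^d.$$
Proposition 1(b) and (4) give
$$Q_{s+1}\succeq(\kappa z_s)^{j(d-1)}Q_s\qquad(s<t). \tag{8}$$
Starting from Proposition 1(c), we obtain a deterministic $c_k>0$ with
$$Q_k\succeq c_k(1+\lambda)^{jd^k-j-1}.$$

*The remaining steps.* Since $d\ge2$, (4) gives $\kappa z_{s+1}\succeq(\kappa z_s)^d$. Hence $\kappa z_s\succeq(\kappa z_k)^{d^{s-k}}$ for $k\le s\le t$. Put $m=j(d^{t-k}-1)$. Iterating (8) yields
$$Q_t\succeq c_k(\kappa/2)^m(1+\lambda)^{jd^k-j-1}\,\bar z_k^{\,m}. \tag{9}$$

*The coefficient.* Given $j\le N<D$, let $i=\min\{N-j,\,md^k\}$. Since $md^k=D-jd^k$, we have $0\le N-j-i\le jd^k-j-1$. Thus (9) gives
$$[\lambda^{N-j}]Q_t\ge c_k(\kappa/2)^m[\lambda^i]\bar z_k^{\,m}\quad\text{on }\mathcal E.$$
Outside $\mathcal E$, the left side is nonnegative. We take expectations, apply Lemma 2 to $\bar z_k$, and use $\log\bar z_k\ge d^kG-M$. The result is
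$$\log\|e_j(t,N)\|\ge md^k\,\Phi\Big(\frac{i}{md^k}\Big)-(2M+\log2)\,m-O_k(t).$$
Now $m/D\le d^{-k}$, $md^k/D\to1$ and $|i-N|\le jd^k$. By the uniform continuity of $\Phi$,
$$\liminf_{t\to\infty}\ \min_{j\le N<D}\left(\frac{\log\|e_j(t,N)\|}{D}-\Phi\Big(\frac ND\Big)\right)\ge-\frac{2M+\log2}{d^k}.$$
Letting $k\to\infty$ completes the proof. ∎

The exponent depends on the distributions only through $\bar A$ and $\bar x$. A run of nearly extreme coefficients has exponentially small probability, which is invisible on the scale $d^t$.

### 3.3 The Critical Truncation Limit

Let $a_t$ be the smallest column sum of $F_1(t)=A_t(0)$, and put $\mu_j=\mathbb E[a_t^j]$. Assumption 2 gives $\mu_j>0$.

**Corollary 4.** Under Assumptions 1 and 2, suppose that $G(1)>0$. Then $\theta_*>0$. For each $\delta\in(0,\theta_*)$, there are $c,C>0$ such that, for all large $t$:

(a) $\|e_j(t,N)\|\le e^{-cD}$ whenever $N\ge(\theta_*+\delta)D$;

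(b) $\|e_j(t,N)\|\ge e^{cN}$ whenever $Ct\le N<(\theta_*-\delta)D$;

(c) if $\Phi(1)>0$, the bound in (b) holds whenever $Ct\le N<D$.

If also $\mu_j>1$, the error tends to infinity uniformly over $j\le N<(\theta_*-\delta)D$, and over $j\le N<D$ in case (c).

**Proof.** The ratio $G(\lambda)/\log\lambda$ is positive and continuous on $(1,\infty)$, with limits $\infty$ and $1$ at the ends. Hence $\theta_*>0$. For (a), use (7) and some $\lambda>1$ with $G(\lambda)\le(\theta_*+\delta/2)\log\lambda$.

Next, let $0<\theta<\theta_*$. For $\lambda\ge1$,
$$G(\lambda)-\theta\log\lambda\ge(1-\theta/\theta_*)G(1)>0.$$
On $(0,1]$, the left side is continuous and positive, and it tends to infinity at $0$. So $\Phi>0$ on $(0,\theta_*)$. In case (c), concavity and $\Phi(0)\ge0$ give $\Phi>0$ on $(0,1]$.

Let $\vartheta=\theta_*-\delta$ in case (b) and $\vartheta=1$ in case (c). Take $c$ small enough that $\Phi\ge3c$ on $[\vartheta/d,\vartheta]$. Given $j\le N<\vartheta D$, let $s\le t$ be the least integer with $N<\vartheta jd^s$. Then $N/(jd^s)\in[\vartheta/d,\vartheta)$. By Theorem 3, there is $N_0$ such that $\|e_j(s,N)\|\ge e^{2cjd^s}$ for $N\ge N_0$.

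Proposition 1(b) with $a=a_t$, which is independent of $Q_t$, gives
$$\|e_j(t+1,N)\|\ge\mu_j\|e_j(t,N)\|. \tag{10}$$
Therefore, for $N\ge N_0$,
$$\|e_j(t,N)\|\ge\mu_j^{t-s}e^{2cjd^s}\ge\min\{1,\mu_j\}^te^{2cN}.$$
This proves (b) and (c) for $C$ large.

If $\mu_j>1$, the middle expression tends to infinity uniformly in $s\le t$. For each of the finitely many $N<N_0$, the error is nonzero at some time by Theorem 3, and it then grows by (10). ∎

**Remark.** Part (a) holds for every system (1) with $F_0=0$ whose coefficients and initial state are bounded in absolute value by those of $\bar A(u)u$ and by $\bar x$. Indeed, the omitted terms then have total size at most $\lambda^{-N}\bar z_t(\lambda)^j$ for $\lambda\ge1$. Thus $\theta_*$ is also the exact worst-case threshold of this larger class.

The safety balls of Pruekprasert et al. (2020) have radius larger than the error of the mean. In the range (b) for $j=1$, their radius is therefore exponentially large in $N$, whichever valid error bound is used.

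## 4. Limits of Moment Approximation by Arbitrary Methods

Section 3 leaves open whether the initial moments lack the necessary information or whether truncation wastes it. We settle this for logistic networks.

### 4.1 Stochastic Logistic Networks

Consider the system on $[0,1]^n$ given by
$$f_t(x)_i=r_i(t)\,w_i(1-w_i),\qquad w=Wx. \tag{11}$$

**Assumption 3.** The matrix $W$ is deterministic and row-stochastic, with all entries at least $\omega>0$. The vectors $r(t)$ are i.i.d. and take values in $(0,b]^n$ for some $b<4$.

For $n=1$, this is the map (2). The system satisfies Assumption 1. It also satisfies Assumption 2 if $r(t)$ and $x_0$ have independent coordinates and $x_0$ is not almost surely zero, but we do not need this here.

The linearization at the origin is $B_t=\operatorname{diag}(r(t))W$. Extend $r(t)$ to negative times and define
$$q_{s,t}=\mathbf 1^\top B_{t-1}\cdots B_s,\qquad L_{s,t}=q_{s,t}\mathbf 1,\qquad L_t=L_{0,t},$$
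where an empty product is the identity. For $n=1$, we have $L_t=r(0)\cdots r(t-1)$.

For a product of $t$ bounded i.i.d. matrices, $t^{-1}$ times the logarithm of the norm converges almost surely to a constant in $[-\infty,\infty)$ (Furstenberg and Kesten, 1960). We apply this to the $B_t$ and to their transposes. Since $L_t$ and $L_{-t,0}$ have the same law, the two constants agree:
$$\gamma=\lim_{t\to\infty}\frac{\log L_t}{t}=\lim_{t\to\infty}\frac{\log L_{-t,0}}{t}\quad\text{almost surely}. \tag{12}$$
More generally, $(L_{t-k,t})_{k\le t}$ has the same law as $(L_{-k,0})_{k\le t}$.

For $s<t$, we can write $q_{s,t}=\hat qW$, where $\hat q\ge0$ and $\hat q\mathbf 1=L_{s,t}$. Hence
$$q_{s,t}\ge\omega L_{s,t}\mathbf 1^\top,\qquad L_t\ge\omega L_{s,t}L_s\qquad(0\le s<t). \tag{13}$$

### 4.2 A Lower Bound for Means and Tail Probabilities

**Theorem 5.** Under Assumption 3, suppose that $\gamma>0$. For every $\varepsilon\in(0,\frac12]$, there is $\alpha>0$ with the following property. Let $N=N(t)\ge1$ satisfy $N/\sqrt{L_t}\to0$ in probability. Then, for all large $t$, there are two distributions of $x_0$ on $[0,1]^n$ such that:

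- their moments of degree at most $N$ coincide;
- under the first, $\mathbb P(x(t)=0)\ge1-\varepsilon$;
- under the second, $\mathbb P(\|x(t)\|\ge\alpha)\ge1-\varepsilon$;
- the two values of $\mathbb E[x(t)]$ are at distance at least $\alpha/3$.

**Proof.** Choose deterministic $\delta_t\to0$ so slowly that $\delta_tL_t/N^2\to\infty$ in probability, and put $h=\delta_t/N^2$.

*Matching the moments.* Markov's inequality states that $\max_{[0,1]}|p'|\le2N^2\max_{[0,1]}|p|$ for polynomials of degree at most $N$ (DeVore and Lorentz, 1993). On these polynomials, the functional $p\mapsto p(h)-p(0)$ thus has norm at most $2\delta_t$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\sigma^+-\sigma^-$ on $[0,1]$ of total variation at most $2\delta_t$.

Taking $p=1$ shows that $\sigma^+$ and $\sigma^-$ have the same mass $\tau\le\delta_t$. Add a unit atom at $0$ to $\sigma^+$, add a unit atom at $h$ to $\sigma^-$, and divide both by $1+\tau$. The resulting probability measures have equal moments up to degree $N$. We transport them to $[0,1]^n$ by $y\mapsto y\mathbf 1$. With probability at least $1-\delta_t$, the first gives $x_0=0$ and hence $x(t)=0$. With probability at least $1-\delta_t$, the second gives $x_0=h\mathbf 1$.

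*Growth from $h\mathbf 1$.* Take $t$ large enough that $h\le b/4$. All coordinates of the trajectory then stay in $(0,b/4]$, so $w_i\le\min\{b/4,\|x\|\}$. With $\beta=4/(4-b)$, this gives $1/(1-w_i)\le1+\beta\|x\|$, and hence
$$x(s+1)\ge\frac{B_sx(s)}{1+\beta\|x(s)\|}.$$
As for the Beverton–Holt model, we pass to reciprocals. For $H_s=q_{s,t}x(s)$, (13) gives
$$\frac1{H_{s+1}}\le\frac{1+\beta\|x(s)\|}{H_s}\le\frac1{H_s}+\frac{\beta}{\omega L_{s,t}}.$$
Since $H_0=hL_t$ and $H_t=\|x(t)\|$,
$$\frac1{\|x(t)\|}\le\frac1{hL_t}+\frac\beta\omega\sum_{s=0}^{t-1}\frac1{L_{s,t}}.$$
The first term tends to zero in probability. The second is stochastically dominated by $Z=(\beta/\omega)\sum_{k\ge1}1/L_{-k,0}$, which is almost surely finite by (12).

Choose $\alpha$ with $\mathbb P(Z>1/(2\alpha))\le\varepsilon/2$. Both probability bounds then hold for large $t$. The first mean has norm at most $n\delta_t$, and the second has norm at least $\alpha/2$. ∎

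Any method based on these moments gives the same answer for the two distributions. Even with full knowledge of the dynamics, it errs by at least $\alpha/6$ in one of the two means. Nor can it tell whether the region $\|x\|<\alpha$ is occupied with probability near $1$ or near $0$.

### 4.3 A Damped System Attaining the Bound

Write $x_i=(1-\cos\varphi_i)/2$ with $\varphi_i\in[0,\pi]$. For two states $x$ and $x'$, let $\rho(x,x')$ be the vector with entries $(\varphi_i-\varphi_i')^2$. In these coordinates, the linearization at the origin controls the separation of trajectories everywhere.

**Lemma 6.** Under Assumption 3, $\rho(f_t(x),f_t(x'))\le B_t\,\rho(x,x')$ for all $x,x'\in[0,1]^n$.

**Proof.** By continuity, we may take $x$ and $x'$ in the open cube. Put $\rho=\rho(x,x')$. Join the states in unit time by a path on which every angle has constant speed, so that $\dot x_k^2=x_k(1-x_k)\rho_k$. The Cauchy–Schwarz inequality and the concavity of $x(1-x)$ give
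$$\dot w_i^2\le\Big(\sum_kW_{ik}x_k(1-x_k)\Big)(W\rho)_i\le w_i(1-w_i)(W\rho)_i.$$
The angle of $y_i=r_iw_i(1-w_i)$ therefore has squared speed
$$\frac{\dot y_i^2}{y_i(1-y_i)}=r_i\,\frac{1-4w_i(1-w_i)}{1-r_iw_i(1-w_i)}\cdot\frac{\dot w_i^2}{w_i(1-w_i)}\le r_i(W\rho)_i.$$
Integrating the speed proves the claim. ∎

We now replace the cutoff $\Pi_N$ by Jackson damping. Let $m=\lfloor N/n\rfloor$, and let $\xi_1,\dots,\xi_n$ be independent variables on $[-\pi,\pi]$ with density proportional to
$$\Big|\sum_{l=0}^mc_le^{\mathrm il\xi}\Big|^2,\qquad c_l=\sin\frac{(l+1)\pi}{m+2}.$$
This density is even, and $\mathbb E[\cos k\xi_i]=0$ for $k>m$. The identity $c_{l-1}+c_{l+1}=2c_l\cos\frac\pi{m+2}$ gives $\mathbb E[\cos\xi_i]=\cos\frac\pi{m+2}$. Since $\xi^2\le\frac{\pi^2}2(1-\cos\xi)$ on $[-\pi,\pi]$,
$$\mathbb E[\xi_i^2]\le\frac{\pi^4}{4(m+2)^2}\le\frac{25n^2}{N^2}. \tag{14}$$

Let $x^\xi$ have coordinates $(1-\cos(\varphi_i+\xi_i))/2$, and put $J_Ng(x)=\mathbb E[g(x^\xi)]$. The operator $J_N$ multiplies the Chebyshev product $\prod_iT_{k_i}(1-2x_i)$ by $\prod_i\mathbb E[\cos k_i\xi_i]$. It thus maps every polynomial to one of total degree at most $N$. We define the *damped system* through its outputs
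$$\hat x_j(t)=\mathbb E\big[\big((J_NK)^tx^{[j]}\big)(x_0)\big].$$
It is linear and time-invariant, and it has the same dimension as the truncated system. It uses the same moments of $x_0$ and $r(t)$, and its matrix can be computed offline.

**Theorem 7.** Under Assumption 3, for $1\le j\le N$ and every initial distribution on $[0,1]^n$,
$$\big\|\mathbb E[x^{[j]}(t)]-\hat x_j(t)\big\|\le jn^j\,\mathbb E\Big[\min\Big\{1,\ \frac{5\sqrt n}{2N}\sum_{s=0}^{t-1}\sqrt{L_{s,t}}\Big\}\Big]. \tag{15}$$
For fixed $j$, the following hold uniformly over initial distributions.

(a) If $\gamma>0$ and $N(t)/\sqrt{L_t}\to\infty$ in probability, the largest error over times $0,\dots,t$ tends to zero.

(b) If $\gamma<0$, the error tends to zero as $N\to\infty$, uniformly over all times.

**Proof.** The vector $\hat x_j(t)$ is the exact $j$th moment of the chain
$$x'(s+1)=f_s\big(x'(s)^{\xi(s)}\big),\qquad x'(0)=x_0,$$
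where the $\xi(s)$ are copies of $\xi$, independent of each other and of all other data.

For $s<t$, compare the trajectory perturbed only at times before $s$ with the trajectory perturbed also at time $s$. That perturbation moves the $i$th angle by at most $|\xi_i(s)|$. By Lemma 6, the distance between the two states at time $t$ is at most
$$\frac{\sqrt n}2\Big(\sum_i(q_{s,t})_i\,\xi_i(s)^2\Big)^{1/2}.$$
We sum over $s$ and use Jensen's inequality with (14), conditionally on all growth rates:
$$\mathbb E\big[\|x(t)-x'(t)\|\ \big|\ r\big]\le\frac{5n^{3/2}}{2N}\sum_{s=0}^{t-1}\sqrt{L_{s,t}}.$$
On the cube, $\|x-x'\|\le n$ and $\|x^{[j]}-x'^{[j]}\|\le jn^{j-1}\|x-x'\|$. This proves (15).

The sum in (15) has the law of $\sum_{k=1}^t\sqrt{L_{-k,0}}$, so the bound is nondecreasing in $t$. If $\gamma<0$, the full series converges almost surely by (12), and bounded convergence gives (b). If $\gamma>0$, then (13) gives
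$$\sum_{s=0}^{t-1}\sqrt{L_{s,t}}\le\sqrt{L_t/\omega}\,\sum_{s\ge0}L_s^{-1/2}.$$
The last series is almost surely finite, which gives (a). ∎

For $\gamma>0$, Theorems 5 and 7 identify $\sqrt{L_t}$ as the critical degree. In particular, for every sufficiently small fixed tolerance, the least degree from which the mean at time $t$ can be predicted for all initial distributions is $e^{\gamma t/2+o(t)}$. The typical growth rate sets this degree, whereas the extreme growth rate sets the threshold of Section 3.

## 5. Numerical Examples

We apply the results to the map (2). Let $b$ and $\bar x$ be the essential suprema of $r(t)$ and $x_0$. Then $\bar u_{t+1}=b\bar u_t(1+\bar u_t)$, so $G(1)>0$ exactly when $b(1+\bar x)>1$. We have $\bar u_t\ge b^t\bar x\lambda$ and
$$\log(b\bar u_{t+1})=2\log(b\bar u_t)+\log(1+1/\bar u_t).$$
It follows that
$$G(\lambda)=\log(b\bar x\lambda)+\sum_{t\ge0}2^{-t-1}\log\big(1+1/\bar u_t(\lambda)\big). \tag{16}$$
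The series decreases to zero as $\lambda\to\infty$, so $\Phi(1)=\log(b\bar x)$.

In both examples, $x_0$ is normal with mean $0.5$ and standard deviation $0.1$, conditioned on $[0,1]$. Thus $\bar x=1$.

### 5.1 A Contracting Logistic Map

Pruekprasert et al. (2020) take $r(t)$ uniform on $[0.3,0.7]$. Every map is then a contraction of $[0,1]$, yet $b(1+\bar x)=1.4>1$. Formula (16) gives the following values.

| $\lambda$ | $1$ | $3$ | $3.2$ | $3.3$ |
|---|---|---|---|---|
| $G(\lambda)$ | $0.18059$ | $0.91617$ | $0.96953$ | $0.99522$ |
| $G(\lambda)-0.83\log\lambda$ | $0.18059$ | $0.00432$ | $0.00411$ | $0.00427$ |

The value at $3.2$ gives $\theta_*\le0.834$. The function in the last row is convex in $\log\lambda$, and extending the two secants through its last three values shows that it exceeds $0.003$ everywhere. Hence
$$0.83\le\theta_*\le0.834.$$
Asymptotically, the limit above which all truncations are accurate is at most $17\%$ below $j2^t$.

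The restriction $N\ge Ct$ in Corollary 4(b) cannot simply be dropped here. The limit $N=1$ gives the approximate mean $2^{-t-1}$, and the true mean lies between $0$ and this value. Raising the limit can therefore make the result far worse.

**A finite instance.** Take $j=1$, $t=9$ and $N=256$. We have $Kx^k=m_kx^k(1-x)^k$, where $m_k=\mathbb E[r(t)^k]\ge0.7^k/(k+1)$. Truncation acts only at the ninth application of $K$. All contributions to the coefficient of $x^k$ in $K^8x$ have sign $(-1)^{k-1}$.

By (6), $\Delta(1+\lambda x)^k\succeq x(1+\lambda x)^{k-1}$ for $x\in[0,1]$. As in Proposition 1(a), the discarded part of $x^k(1-x)^k$ therefore has sign $(-1)^{N-k+1}$ and size at least $\binom{k-1}{N-k}x^{N+1}$. All contributions to the error thus have the same sign.

Keeping only the degree sequence $S=(1,2,4,8,16,32,60,105,170)$ gives
$$|e_1(9,256)|\ge\binom{32}{28}\binom{60}{45}\binom{105}{65}\binom{169}{86}\Big(\prod_{k\in S}m_k\Big)\mathbb E[x_0^{257}].$$
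The product of the binomial coefficients exceeds $10^{97}$, and $\prod_{k\in S}m_k>10^{-73}$. The density of $x_0$ exceeds $10^{-5}$ on $[0,1]$, so $\mathbb E[x_0^{257}]>10^{-8}$. We conclude that
$$e_1(8,256)=0,\qquad |e_1(9,256)|>10^{16}.$$

### 5.2 A Persistent Logistic Map

Now take $r(t)$ uniform on $[1,3]$. Then $\Phi(1)=\log3>0$ and $\mu_1=2$. By Corollary 4,
$$\min_{1\le N<2^t}|e_1(t,N)|\to\infty.$$
The exactness condition cannot be lowered even by one, whatever fixed tolerance is allowed.

On the other hand, $\gamma=\frac32\log3-1$, so $e^{\gamma/2}\approx1.3826$. By Theorem 7, the error of the damped system tends to zero with $N=\lceil1.39^t\rceil$. By Theorem 5, no method achieves this for all initial distributions with $N=\lceil1.38^t\rceil$.

## 6. Conclusion

For fully coupled systems of logistic type whose data have a largest value, we have found the exact exponent of the Carleman truncation error. When the mirrored trajectory is unbounded, the exactness limit $jd^t$ can be relaxed by the factor $\theta_*$ before the error diverges. For logistic networks satisfying Assumption 3 with an unstable origin, the degree required by the best method is $e^{\gamma t/2+o(t)}$, and a damped linear system attains it.

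Our lower bound for truncation uses the sign structure of Assumption 1 and expansion about the origin. It does not give the exponent for additive noise, arbitrary signs, or another center of expansion. Theorem 5 concerns the worst initial distribution, and it remains open how few moments suffice when the initial density is known to be smooth.

## References

Athreya, K.B. and Dai, J. (2000). Random logistic maps. I. *J. Theor. Probab.*, 13(2), 595–608.

Berkolaiko, G., Rabinovich, S., and Havlin, S. (1998). Analysis of Carleman representation of analytical recursions. *J. Math. Anal. Appl.*, 224, 81–90.

Biggins, J.D. (2008). The growth of iterates of multivariate generating functions. *Trans. Amer. Math. Soc.*, 360, 4305–4334.

Boreale, M. and Collodi, L. (2026). New convergence results for Carleman linearization. arXiv:2606.24473.

DeVore, R.A. and Lorentz, G.G. (1993). *Constructive Approximation*. Springer.

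Endo, K. (2026). On the difficulty of linearizing the Allen–Cahn equation for quantum acceleration. arXiv:2612.42189.

Flajolet, P. and Odlyzko, A.M. (1984). Limit distributions for coefficients of iterates of polynomials with applications to combinatorial enumerations. *Math. Proc. Cambridge Philos. Soc.*, 96, 237–253.

Forets, M. and Pouly, A. (2017). Explicit error bounds for Carleman linearization. arXiv:1711.02552.

Furstenberg, H. and Kesten, H. (1960). Products of random matrices. *Ann. Math. Statist.*, 31, 457–469.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 221–253.

Pólya, G. and Szegő, G. (1972). *Problems and Theorems in Analysis I*. Springer.

Pruekprasert, S., Takisaka, T., Eberhart, C., Cetinkaya, A., and Dubut, J. (2020). Moment propagation of discrete-time stochastic polynomial systems using truncated Carleman linearization. In *Proc. IFAC World Congr.* arXiv:1911.12683.

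Pruekprasert, S., Dubut, J., Takisaka, T., Eberhart, C., and Cetinkaya, A. (2022). Moment propagation of polynomial systems through Carleman linearization for probabilistic safety analysis. arXiv:2201.08648.

Weiße, A., Wellein, G., Alvermann, A., and Fehske, H. (2006). The kernel polynomial method. *Rev. Mod. Phys.*, 78, 275–306.

Wu, H.-C. and Li, X. (2026). Sparse Carleman embeddings for nonlinear discrete dynamical systems. arXiv:2610.35824.

Zhu, M., Higuchi, H., Iwakiri, H., Nakamura, K., Sueishi, N., Tseng, S.-Y., and Tsutsui, S. (2026). Fixing divergence in Carleman linearization via analytical continuation. arXiv:2607.05873.
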